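# A Multiplicative Kiefer–Wolfowitz Theorem for Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when all the arms of a linear bandit with non-negative rewards can be given confidence intervals whose widths scale with the square root of their own means. Such intervals underlie the Nash regret algorithm of Sawarni, Pal and Barman, who derive them from one optimal design and least squares. We show that no fixed design provides them in general, whatever the estimator, and that adaptive sampling does.

Consider $n\ge d^2$ pulls made in $B$ batches, in dimension $d$, with $1$-sub-Poisson rewards of mean at most one. Measure the error at an arm $x$ by $(\sqrt{\hat\mu(x)}-\sqrt{\mu(x)})^2$. For every $d\ge50$ and every $B$, the minimax error over all arms simultaneously is $\Theta\big(\frac{d^2}{n}(n/d^2)^{2^{-B}}\big)$, with absolute constants. At a single arm, named after sampling, it is smaller by a factor of order $\sqrt d$. Hence $\log\log(n/d^2)$ batches are needed even in fixed dimension, and the Kiefer–Wolfowitz constant $d$ becomes $d^{3/2}$ even under full adaptivity. For $N$ arms, the cost of using $B$ batches stops growing with $n$ at $N^{1/(2^B-1)}$, and this exponent is optimal.

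## 1 Introduction

When rewards are non-negative, small means are easier to estimate than large ones. The average of $m$ Bernoulli or Poisson observations with mean $\mu$ has error about $\sqrt{\mu/m}$, so it is accurate within a constant factor once $\mu\gg1/m$. This matters whenever outcomes are compared by their ratios. A treatment that works once in a hundred cases differs greatly from one that works once in a million, although the two rates are additively close.

Nash social welfare, the geometric mean of the agents' values, is an objective of this kind. Barman, Khan, Maiti and Sawarni [BKMS23] used mean-dependent intervals to optimize it in multi-armed bandits. Sawarni, Pal and Barman [SPB23] carried the approach to linear bandits, where an arm $x\in\mathcal X\subset\mathbb R^d$ has mean $\mu(x)=\langle x,\theta^*\rangle$. After $n$ pulls from an optimal design, their *Nash confidence bounds* give arm $x$ a width of order
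$$\sqrt{\hat\mu(x)\,\nu d\,/\,n}\qquad\text{(up to logarithms)},$$
where $\nu$ is the sub-Poisson parameter of the rewards.

This amounts to a multiplicative form of the Kiefer–Wolfowitz theorem [KW60]: every arm is estimated as well as if it had been pulled $n/d$ times on its own. However, most arms are never pulled. Their means are extrapolated from arms that may be much noisier. Indeed, the concentration lemma offered for these bounds in [SPB23] is false as stated (Section 2.1).

The current work asks whether Nash confidence bounds can be obtained by *any* procedure. If so, how narrow can they be, and how often must the design be revised?

### 1.1 Our Contributions and Techniques

We measure the error at $x$ by $h(x)=(\sqrt{\hat\mu(x)}-\sqrt{\mu(x)})^2$. The bound $h(x)\le\varepsilon$ corresponds to a confidence width of order $\sqrt{\varepsilon\hat\mu(x)}+\varepsilon$. In this overview, $\nu=1$ and all means are at most one.

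**The exact trade-off (Theorem 1).** With $B$ batches and $d\ge50$, the minimax values of the two natural risks are
$$\mathbb E\sup_x h(x)\asymp\frac{d^2}{n}\Big(\frac n{d^2}\Big)^{2^{-B}},\qquad \sup_x\mathbb E\,h(x)\asymp\frac{d^{3/2}}{n}\Big(\frac n{d^2}\Big)^{2^{-B}}.$$
No logarithms are hidden. A fixed design has uniform error $d/\sqrt n$, which additive intervals already achieve. The optimal error $d^2/n$ requires $\log_2\log_2(n/d^2)-O(1)$ batches. The single-arm error $d/n$, which the Kiefer–Wolfowitz theorem suggests, is out of reach even for fully sequential algorithms.

**Finitely many arms (Theorem 2).** With $N$ arms, we obtain $h(x)=O\big(\frac{d\log N}{n}N^{1/(2^B-1)}\big)$ for all $x$. Thus two batches cost a factor $N^{1/3}$, three cost $N^{1/7}$, and about $\log_2\log_2N$ batches restore the widths used in [SPB23], up to an additive term of order $d\log N/n$. The exponent is optimal for $d\ge3B+2$.

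The upper bounds repeatedly apply the Kiefer–Wolfowitz theorem to arms rescaled by their estimated noise levels. Most of the work lies in the lower bound of Theorem 1. We hide the arm of smallest mean behind a hierarchy of scales, of which each batch uncovers only one. A separate block of coordinates for each scale would make the dimension grow with $B$. Instead, we fold all the scales into two blocks, used alternately. The factor $d^{3/2}$ comes from a van Trees argument [GL95] along a direction chosen after the data are seen.

### 1.2 Other Related Work

Sarkar, Pandey and Ray Chowdhury [SPR26] obtain Nash regret $\widetilde O(d/\sqrt T)$ for sub-Gaussian rewards by returning to additive widths. They also argue that the analysis of [SPB23] breaks down for non-negative sub-Gaussian rewards. Their approach avoids multiplicative intervals, whereas we characterize them.

Designing for a preliminary estimate of the parameter goes back to locally optimal design [Che53]. Under regularity conditions, two stages suffice for active maximum likelihood estimation [CKNS15]. Adaptive designs for heteroscedastic regression appear in [CJN17, WFV+23], and Zhao et al. [ZJW+26] use G-optimal designs with observed variances. Our reweighting step belongs to this tradition. In our problem the variances can be arbitrarily small, and the loss demands more accuracy where they are.

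The closest phenomenon occurs in quantum tomography. For a qubit, one adaptation improves the infidelity from $n^{-1/2}$ to $n^{-1}$ [MRD+13]. In higher dimension, logarithmically many rounds give a nearly optimal rate [CHL+23]. A doubly logarithmic obstruction is known for Gaussian states [CGYZ26].

Exponents involving $2^{-B}$ are familiar from batched regret minimization [PRCS16, GHRZ19], and nested hard instances from batched convex optimization [DRY18]. Our innermost scale adapts the standard product construction for linear bandit lower bounds [DHK08, LS20].

## 2 Problem Formulation and Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be compact, with $d\ge2$. A pull of $x$ returns an independent reward $r\ge0$ with mean $\mu(x)=\langle x,\theta^*\rangle\in[0,M]$. As in [SPB23], rewards are *$\nu$-sub-Poisson*:
$$\mathbb E\,e^{sr}\le\exp\big(\nu^{-1}\mu(x)(e^{\nu s}-1)\big)\quad\text{for all }s\in\mathbb R.$$
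The numbers $\nu$ and $M$ are known, and we assume $M\le\nu$, as holds for rewards in $[0,\nu]$. Our upper bounds use only the consequence $\operatorname{Var}r\le\nu\mu(x)$. Our lower bounds use Poisson rewards scaled by $\nu$.

A *$B$-batch algorithm* makes at most $n$ pulls in at most $B$ batches. The size and the arms of a batch may depend on all earlier batches, so $B=n$ allows full adaptivity. The algorithm outputs an arbitrary function $\hat\mu:\mathcal X\to[0,\infty)$, and its loss at $x$ is
$$h(x)=\big(\sqrt{\hat\mu(x)}-\sqrt{\mu(x)}\big)^2 .$$
If $h\le\varepsilon$, then $|\hat\mu-\mu|\le2\sqrt{\varepsilon\hat\mu}+\varepsilon$. Conversely, $|\hat\mu-\mu|\le\sqrt{\varepsilon\hat\mu}+\varepsilon$ implies $h\le4\varepsilon$. So $h$ measures the quality of a Nash confidence bound. We study
$$\mathsf R^{\rm all}_B=\sup_{\mathcal X}\ \inf_{\rm alg}\ \sup_{\rm instance}\mathbb E\sup_xh(x),\qquad \mathsf R^{\rm one}_B=\sup_{\mathcal X}\ \inf_{\rm alg}\ \sup_{\rm instance}\ \sup_x\mathbb E\,h(x).$$

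Outside the theorem statements, we divide rewards by $\nu$, so that $\nu=1$ and $M\le1$. The notation $O(\cdot)$ and $\Omega(\cdot)$ hides absolute constants only.

### 2.1 Least Squares with Sub-Poisson Rewards

Let $\hat\theta$ be the least squares estimate from arms $x_1,\dots,x_n$, and let $\mathbf V=\sum_jx_jx_j^T$. Lemma 6 in the arXiv version of [SPB23] asserts the following. If $z^T\mathbf V^{-1}x_j\le\gamma$ for all $j$, then for $\delta\in[0,1]$,
$$\mathbb P\{\langle z,\hat\theta\rangle\ge(1+\delta)\mu(z)\}\le e^{-\delta^2\mu(z)/(3\gamma)}.$$
Its proof applies $(1+\delta)^a\le1+a\delta$ to $a=z^T\mathbf V^{-1}x_j/\gamma$. That inequality fails for $a<0$.

For a counterexample, pull each of the four arms $(1,\pm1,\pm1)$ exactly $n/4$ times. This is the optimal design, and $\mathbf V=n\mathbf I$. Take Poisson rewards with $\theta^*=(\varepsilon+\frac14,-\frac18,-\frac18)$ and $\varepsilon=n^{-2/3}$. For $z=(1,1,1)$ we have $\mu(z)=\varepsilon$ and $\gamma=3/n$, while $\langle z,\hat\theta\rangle$ has variance $(1+12\varepsilon)/(4n)$. By the central limit theorem, $\mathbb P\{\langle z,\hat\theta\rangle\ge2\varepsilon\}\to1/2$. The asserted bound is $\exp(-n^{1/3}/9)$.

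This affects the proofs of the regret theorems in [SPB23]. We do not claim that their statements are false.

### 2.2 Optimal Design

By passing to the span of $\mathcal X$, we may assume that the arms span the ambient space, whose dimension is at most $d$. For a continuous weight $w:\mathcal X\to(0,\infty)$ and a distribution $\pi$ with spanning support, define
$$\mathbf U=\mathbb E_{x\sim\pi}\frac{xx^T}{w(x)},\qquad \ell(x)=\frac{x^T\mathbf U^{-1}x}{w(x)}.$$
Taking a trace shows that $\mathbb E_\pi\ell\le d$. The Kiefer–Wolfowitz theorem [KW60], applied to the vectors $x/\sqrt{w(x)}$, gives a finitely supported $\pi$ with $\ell(x)\le d$ for every $x$. We call it the *optimal design for $w$*.

### 2.3 Two Information Inequalities

Let $\mathcal E$ be an event determined by random variables $T$ and $F$. Write $\mathbb P^\otimes$ for the product of their marginal laws. The Donsker–Varadhan inequality, applied to $s\mathbf 1_{\mathcal E}$ with $s>0$, gives
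$$\mathbb P(\mathcal E)\le\frac{I(T;F)+\log\big(1+e^s\,\mathbb P^\otimes(\mathcal E)\big)}{s}.\tag{1}$$

Next, let $T=(T_1,\dots,T_k)$ have independent coordinates, independent of all other parameters. Suppose $T$ affects a transcript $F$ only through the means $\mu_j$ of adaptively chosen Poisson observations. Let $\mu_j^{(i)}$ be the mean of the same observation when $T_i$ is replaced by an independent copy. Then
$$I(T;F)\le\mathbb E\sum_j\sum_{i=1}^k\frac{(\mu_j-\mu_j^{(i)})^2}{\mu_j^{(i)}}.\tag{2}$$
Indeed, independence gives $I(T;F)\le\sum_iI(T_i;F\mid\text{all other parameters})$. Each term is bounded using convexity of relative entropy, its chain rule, and $\mathrm{KL}(\mathrm{Poi}(a)\|\mathrm{Poi}(b))\le(a-b)^2/b$.

## 3 Our Algorithm REWEIGHT and Main Results

Throughout this section, $S=nM/d^2\ge1$. Subsection 3.1 analyzes the algorithm, and Subsection 3.2 describes the hard instances. Subsection 3.3 combines the two.

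### 3.1 Part I: Sampling via Reweighted Optimal Designs

For $0\le b\le B$, set
$$\varepsilon_b=400\cdot2^{B-b}\,\frac{d^2}{n}\,S^{2^{-b}},\qquad m_b=\lfloor n2^{b-B-1}\rfloor .$$

> **Algorithm 1 (REWEIGHT).** Start with $\hat\mu_0=0$. For $b=1,\dots,B$, set $\hat\mu_b=0$ if $m_b=0$. Otherwise:
> 1. Put $w=\hat\mu_{b-1}+\varepsilon_{b-1}$. Compute the optimal design $\pi$ for $w$ and its matrix $\mathbf U$.
> 2. Pull $m_b$ arms $X_j$ drawn independently from $\pi$, and observe the rewards $r_j$.
> 3. Put $\hat\theta=\frac1{m_b}\sum_j\mathbf U^{-1}X_jr_j/w(X_j)$ and $\hat\mu_b(x)=\max\{\langle x,\hat\theta\rangle,0\}$.
>
> Return $\hat\mu_B$.

The first lemma converts a weighted additive error into our loss.

**Lemma 1.** *Let $\mu,u,D\ge0$ and $\varepsilon>0$ satisfy $(\sqrt u-\sqrt\mu)^2\le D\varepsilon$, and put $w=u+\varepsilon$. Then $\mu\le(1+D)w$. Moreover, for $y\in\mathbb R$ and $Z=(y-\mu)^2/w$,*
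$$\big(\sqrt{\max\{y,0\}}-\sqrt\mu\big)^2\le4Z+2\sqrt{(1+D)Z\varepsilon}.$$

*Proof.* Cauchy–Schwarz gives $\mu\le(\sqrt u+\sqrt{D\varepsilon})^2\le(1+D)w$. We also have $w\le2\mu+(2D+1)\varepsilon$, so either $w\le4\mu$ or $w\le4(1+D)\varepsilon$. In the first case the loss is at most $(y-\mu)^2/\mu\le4Z$. In the second it is at most $|y-\mu|=\sqrt{Zw}\le2\sqrt{(1+D)Z\varepsilon}$. ∎

**Lemma 2.** *Suppose $\mu\le(1+D)w$ on $\mathcal X$. Let $X\sim\pi$, for any $\pi$ with spanning support, and let $r$ be its reward. Then $\zeta=\mathbf U^{-1}Xr/w(X)$ has mean $\theta^*$ and covariance at most $2(1+D)\mathbf U^{-1}$.*

*Proof.* The mean is $\mathbf U^{-1}\mathbf U\theta^*$. Since $\mu\le1$, we have $\mathbb E[r^2\mid X]\le2\mu(X)\le2(1+D)w(X)$. Hence $\mathbb E\zeta\zeta^T\preceq2(1+D)\mathbf U^{-1}$. ∎

**Lemma 3.** *Let $h_b$ be the loss of $\hat\mu_b$. Then $\mathbb E\sup_xh_b(x)\le\varepsilon_b$ for all $b$, and $\mathbb Eh_B(x)\le\varepsilon_B/\sqrt d$ for all $x$.*

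*Proof.* If $b=0$ or $m_b=0$, then $h_b\le M\le\varepsilon_b$. Otherwise, condition on the earlier batches and put $D=\sup_xh_{b-1}(x)/\varepsilon_{b-1}$. By induction, $\mathbb ED\le1$.

Let $Z(x)=\langle x,\hat\theta-\theta^*\rangle^2/w(x)$. Since $\ell\le d$, we have $\sup_xZ(x)\le d\,\|\hat\theta-\theta^*\|_{\mathbf U}^2$. Lemmas 1 and 2 therefore give the conditional bounds
$$\mathbb E\sup_xZ(x)\le\frac{2(1+D)d^2}{m_b},\qquad\mathbb EZ(x)\le\frac{2(1+D)d}{m_b}.$$
By Lemma 1 and Jensen's inequality, the conditional expectation of $\sup_xh_b(x)$ is at most
$$(1+D)\Big(\frac{8d^2}{m_b}+2\sqrt{\frac{2d^2\varepsilon_{b-1}}{m_b}}\Big).\tag{3}$$
As $m_b\ge n2^{b-B-2}$, the second factor is at most $(32+160)\,2^{B-b}\frac{d^2}nS^{2^{-b}}\le\varepsilon_b/2$. Taking expectations completes the induction.

For a fixed $x$, (3) holds with $d$ in place of $d^2$, which reduces it by a factor of at least $\sqrt d$. This applies to $b=B$ because $n\ge d^2$ implies $m_B\ge1$. ∎

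### 3.2 Part II: Hiding the Arm of Smallest Mean

Let $d\ge50$ and $k=\lfloor(d-2)/3\rfloor\ge16$. Draw $\tau$ uniformly from $\{\pm1\}^k$. Independently, draw $\beta_0,\dots,\beta_k$ i.i.d. with density $\varphi(u)=2\sin^2(\pi u)$ on $[1,2]$. For $\sigma\in\{\pm1\}^k$, put
$$\psi(\sigma)=\sqrt k\,\beta_0+\sum_{i=1}^k\beta_i(1-\sigma_i\tau_i).$$
The minimum of $\psi$ is $\sqrt k\beta_0$, attained at $\tau$. An algorithm that stays far from $\tau$ must find this value by extrapolating along $k$ unknown slopes.

Fix a scale $\lambda>0$, and from now on let $\gamma=10^{-6}$. Consider a transcript $F$ that records at most $n$ sign vectors $\sigma_j$ with counts $Y_j$, and possibly other data. Call $F$ *blind* if it has the following properties.

- **(B1)** Given $(F,\tau)$, the density of $\beta$ is proportional to $\prod_i\varphi(\beta_i)\prod_j\mu_j^{Y_j}e^{-\mu_j}$. Here $\mu_j=g_j+\lambda\psi(\sigma_j)$, and $g_j\ge0$ is determined by $(F,\tau)$.
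- **(B2)** There are numbers $\underline\mu_j>0$, determined by $F$, such that $\underline\mu_j\le\mu_j$ for every $\beta$ and $\mathbb E\sum_j\lambda^2Y_j/\underline\mu_j^2\le\gamma$.
- **(B3)** $I(\tau;F)\le\gamma k$.

**Lemma 4.** *Let $F$ be blind.*

*(i) Every sign vector determined by $F$ differs from $\tau$ in more than $k/4$ coordinates with probability at least $1/2$.*

*(ii) Every $\hat\beta$ determined by $(F,\tau)$ satisfies $\mathbb E(\hat\beta-\beta_0)^2\ge1/5120$.*

Call $\lambda$ *hard for $B$ batches* if there are a finite arm set in $\mathbb R^{3k+2}$, a sign vector $\sigma(x)$ for each arm, and a random Poisson instance with these properties.

- The means are $\mu(x)=G(x)+\lambda\psi(\sigma(x))\le M$ with $G\ge0$. Some arm $x^\circ$ has $G(x^\circ)=0$ and $\sigma(x^\circ)=\tau$.
- The run of any deterministic $B$-batch algorithm can be coupled with a blind transcript $F$ such that $(F,\tau)$ determines $x^\circ$. Except with probability $\gamma$, the pulls and rewards in $F$ are exactly those of the run.

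The next two lemmas hold for every sufficiently small absolute constant $c>0$.

**Lemma 5.** *The scale $\lambda=ck/n$ is hard for any number of batches.*

**Lemma 6.** *If $Q=S^{2^{-B}}\ge2^{24}$, then $\lambda=ckQ/n$ is hard for $B$ batches.*

Lemmas 4, 5 and 6 are proved in Appendices A, B and C.

### 3.3 Main Result

**Theorem 1.** *Let $M\le\nu$, $nM\ge\nu d^2$ and $B\ge1$, and put*
$$\Phi_B=\frac{\nu d^2}{n}\Big(\frac{nM}{\nu d^2}\Big)^{2^{-B}}.$$
*For $d\ge2$, Algorithm 1 gives $\mathsf R_B^{\rm all}\le400\,\Phi_B$ and $\mathsf R_B^{\rm one}\le400\,\Phi_B/\sqrt d$. For $d\ge50$, we also have $\mathsf R_B^{\rm all}=\Omega(\Phi_B)$ and $\mathsf R_B^{\rm one}=\Omega(\Phi_B/\sqrt d)$.*

*Proof.* The upper bounds are Lemma 3. For the lower bounds, use Lemma 6 if $S^{2^{-B}}\ge2^{24}$ and Lemma 5 otherwise, padding the arms with zeros. Either lemma gives a hard scale with $\lambda k=\Omega(\Phi_B)$. We bound the risk averaged over the random instance, so it suffices to treat deterministic algorithms. The algorithm's output rule can be applied to $F$, and it then gives the true output except with probability $\gamma$.

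Let $\hat x$ minimize $\hat\mu$. By Lemma 4(i), with probability at least $1/2-\gamma$ we have $\mu(\hat x)\ge\mu(x^\circ)+\lambda k/2$. Also $\mu(x^\circ)\le2\lambda\sqrt k\le\lambda k/2$. Since $\hat\mu(\hat x)\le\hat\mu(x^\circ)$, on this event
$$2\max_x\sqrt{h(x)}\ \ge\ \sqrt{\mu(\hat x)}-\sqrt{\mu(x^\circ)}\ \ge\ (\sqrt2-1)\sqrt{\lambda k/2}.$$
Hence $\mathsf R_B^{\rm all}=\Omega(\lambda k)$.

Next, let $\hat\beta$ be $\hat\mu(x^\circ)/(\lambda\sqrt k)$ clipped to $[1,2]$. Then $h(x^\circ)\ge\lambda\sqrt k\,(\hat\beta-\beta_0)^2/8$ and $(\hat\beta-\beta_0)^2\le1$. Lemma 4(ii) gives
$$\mathbb E\,h(x^\circ)\ge\frac{\lambda\sqrt k}{8}\Big(\frac1{5120}-\gamma\Big).$$
The arm $x^\circ$ is fixed once the instance is fixed. Therefore $\mathsf R_B^{\rm one}=\Omega(\lambda\sqrt k)=\Omega(\Phi_B/\sqrt d)$. ∎

The theorem also applies when the observations count adverse events and one seeks the least harmful arm. The minimizer $\hat x$ of $\hat\mu_B$ satisfies $\mathbb E\mu(\hat x)\le2\min_x\mu(x)+O(\Phi_B)$. By the proof above, every $B$-batch algorithm has expected excess $\Omega(\Phi_B)$ on some instance whose smallest mean is $O(\Phi_B/\sqrt d)$.

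## 4 Extension of Algorithm REWEIGHT for Finitely Many Arms

The arm sets of Lemma 6 grow with $n$. When the number of arms is fixed, an algorithm can do better by also sampling the arms that remain poorly estimated.

Let $|\mathcal X|\le N$ with $N\ge2$, let $\delta\in(0,1/2]$, and put $L=\log(N/\delta)$. We discard the zero arm, whose mean is known. We use the median-of-means bound [LM19]: there is an absolute constant $C_0\ge1$ such that, for $y\ge1$ and $m\ge C_0y$ i.i.d. samples of variance at most $v$, the squared error is at most $C_0vy/m$ with probability at least $1-e^{-y}$.

The algorithm maintains an estimate $\hat\mu(x)$ and a radius $\varepsilon(x)\in(0,1]$ for every arm. This pair is *valid* if $h(x)\le\varepsilon(x)$ for all $x$. Put $\kappa=392C_0dL$ and $A(x)=n\varepsilon(x)/\kappa$.

**Lemma 7 (Refinement).** *Let $f\in(0,1]$, and let $\pi$ have spanning support. From at most $fn$ fresh draws from $\pi$, one can turn a pair into a new pair whose normalized radii satisfy $A'\le A$ and*
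$$\mathbb E_\pi A'\le\sqrt{\mathbb E_\pi A}\,/f.$$
*If $\pi$ is the optimal design for $w=\hat\mu+\varepsilon$, then $A'(x)\le\sqrt{A(x)}/f$ for all $x$. If the old pair is valid, then so is the new one with probability at least $1-f\delta$.*

*Proof.* If $f^2n<2C_0L$, then $A\le n/\kappa\le f^{-2}$, and the old pair already satisfies the claims.

Otherwise, take $m=\lfloor fn\rfloor$ and $y=L+\log(1/f)\le L/f$, so that $m\ge fn/2\ge C_0y$. For each $x$, apply median-of-means to the samples $\langle x,\zeta\rangle$ of Lemma 2, with $w=\hat\mu+\varepsilon$. If the old pair is valid, their variance is at most $4\ell(x)w(x)$. So with probability at least $1-f\delta$, every arm has squared error at most $z(x)w(x)$, where $z=8C_0L\ell/(f^2n)$. By Lemma 1, the positive part of the new estimate then has loss at most $7\sqrt{z\varepsilon}$ wherever $z\le\varepsilon$.

Set $\varepsilon'=\min\{\varepsilon,7\sqrt{z\varepsilon}\}$, and adopt the new estimate exactly where the radius decreases. Then $A'\le\sqrt{A\ell/d}\,/f$. The two inequalities follow from Cauchy–Schwarz with $\mathbb E_\pi\ell\le d$, and from $\ell\le d$, respectively. ∎

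We will chain refinements using the following calculation. If $y_j\le\sqrt{y_{j-1}}/(f2^{j-J-1})$ for $j=1,\dots,J$, then
$$y_J\le y_0^{2^{-J}}\prod_{i=1}^J(2^i/f)^{2^{1-i}}\le16f^{-2}\,y_0^{2^{-J}}.\tag{4}$$

**Theorem 2.** *Let $M\le\nu$. For every set of at most $N$ arms, there is a $B$-batch algorithm that, with probability at least $1-\delta$, achieves*
$$\max_xh(x)=O\Big(\frac{\nu dL}{n}\min\Big\{\Big(\frac{nM}{\nu dL}\Big)^{2^{-B}},\ N^{\frac1{2^B-1}}\Big\}\Big).$$
*Conversely, let $d\ge3B+2$ and $nM\ge\nu$. There is a set of at most $N$ arms such that, for every $B$-batch algorithm, some instance and some arm $x$ satisfy*
$$h(x)=\Omega\Big(\frac\nu n\min\Big\{\Big(\frac{nM}\nu\Big)^{2^{-B}},\ N^{\frac1{2^B-1}}\Big\}\Big)$$
*with probability at least $1/4$.*

*Proof.* Start from the valid pair $\hat\mu=0$, $\varepsilon=M$, for which $A_0=nM/\kappa$. We give one schedule for each term of the minimum. In both, the fractions sum to at most one, so the final pair is valid with probability at least $1-\delta$. Write $A_b$ for the normalized radii after batch $b$.

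In the first schedule, batch $b$ is one refinement with the optimal design and fraction $2^{b-B-1}$. By (4), $A_B\le16A_0^{2^{-B}}$.

For the second schedule, choose $J\ge1$ with $A_0^{2^{-J}}\le2$. In batch $b$, put $f_b=2^{b-B-2}$ and $p=2^{b-1}-1$. First refine once with the optimal design and fraction $f_b$. Then refine $J$ times with the design $\pi_b(x)\propto A_{b-1}(x)^p$ and fractions $f_b2^{j-J-1}$, for $j=1,\dots,J$. Both designs are known when the batch begins, so all these draws fit in one batch. Lemma 7 and (4) give
$$A_b(x)^2\le A_{b-1}(x)/f_b^2,\qquad\mathbb E_{\pi_b}A_b\le32/f_b^2 .$$
Consider the potential $\Psi_b=\sum_xA_b(x)^{2^b-1}$, for which $\Psi_0\le N$. Since $2^b-1=2p+1$,
$$\Psi_b\le f_b^{-2p}\sum_xA_{b-1}(x)^pA_b(x)\le32\,f_b^{-2^b}\,\Psi_{b-1}.$$
Consequently,
$$\log_2(\Psi_B/N)\le5B+\sum_{b=1}^B2^b(B+2-b)\le17(2^B-1).$$
This gives $\max_xA_B(x)\le2^{17}N^{1/(2^B-1)}$. The lower bound is proved in Appendix D. ∎

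## 5 Conclusion and Future Work

Nash confidence bounds are attainable in linear bandits, but in general only by revising the design. For arbitrary arm sets in dimension at least $50$, we determined their accuracy for every number of batches, up to absolute constants.

We did not optimize the threshold $50$, and the exponents may differ in very small dimension. The two bounds of Theorem 2 differ by a factor of up to $d\log(N/\delta)$, which it would be good to close. Finally, our lower bounds concern worst-case arm sets. A natural next step is to describe the number of batches that a given arm set needs in terms of its geometry.

## A Proof of Lemma 4

**Part (i).** By Hoeffding's inequality, a fixed sign vector is within Hamming distance $k/4$ of $\tau$ with probability at most $e^{-k/8}$. For a vector determined by $F$, (B3) and (1) with $s=k/8$ bound this probability by $8\gamma+8\log2/k<1/2$.

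**Part (ii).** We first find a direction that the transcript measures poorly. Put
$$\mathbf W=\sum_j\lambda^2Y_j\,\sigma_j\sigma_j^T/\underline\mu_j^2,$$
and let $\mathcal H$ be the span of its eigenvectors with eigenvalue above $1$. By (B2), $\mathbb E\dim\mathcal H\le\mathbb E\operatorname{tr}\mathbf W\le\gamma k$. So $\dim\mathcal H\le k/1000$ except with probability $10^{-3}$.

The sign patterns of vectors in $\mathcal H$, with $\operatorname{sgn}0=1$, form a class of VC dimension at most $\dim\mathcal H$. When $\dim\mathcal H\le k/1000$, the Sauer–Shelah lemma bounds their number by $(1000e)^{k/1000}\le e^{k/40}$.

Let $\mathcal E$ be the event that $\dim\mathcal H\le k/1000$ and one of these patterns is within distance $k/4$ of $\tau$. Then $\mathbb P^\otimes(\mathcal E)\le e^{-k/10}$. By (1) with $s=k/10$, we get $\mathbb P(\mathcal E)\le10\gamma+10\log2/k<0.44$.

Thus, with probability at least $1/2$, we have $\|\tau-y\|_1\ge k/4$ for all $y\in\mathcal H$. In that case, $\ell_1$–$\ell_\infty$ duality gives $v\in\mathcal H^\perp$ with $\|v\|_\infty\le1$ and $\langle v,\tau\rangle\ge k/4$. Otherwise take $v=0$. The vector $v$ is determined by $(F,\tau)$, and
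$$v^T\mathbf Wv\le k,\qquad\mathbb E\langle v,\tau\rangle\ge k/8.$$

Define a direction $\xi$ in the space of $\beta$ by $\xi_0=\langle v,\tau\rangle/\sqrt k$ and $\xi_i=-v_i\tau_i$ for $i\ge1$. Then $\partial_\xi\psi(\sigma)=\langle v,\sigma\rangle$.

Let $\Pi$ be the density in (B1). Both $\Pi$ and its gradient vanish on the boundary of $[1,2]^{k+1}$. Integrating by parts conditionally on $(F,\tau)$, and then averaging, gives
$$\mathbb E\big[(\hat\beta-\beta_0)\,\partial_\xi\log\Pi\big]=\mathbb E\,\xi_0\ge\sqrt k/8,\qquad\mathbb E(\partial_\xi\log\Pi)^2=-\mathbb E\,\partial_\xi^2\log\Pi .$$
Let $\eta(u)=-(\log\varphi)''(u)=2\pi^2/\sin^2(\pi u)$, so that $\mathbb E\eta(\beta_i)=4\pi^2$. Since $\xi_0^2\le k$ and $\xi_i^2\le1$ for $i\geq1$,
$$-\partial_\xi^2\log\Pi=\sum_{i=0}^k\xi_i^2\eta(\beta_i)+\sum_j\frac{\lambda^2Y_j\langle v,\sigma_j\rangle^2}{\mu_j^2}\le k\eta(\beta_0)+\sum_{i=1}^k\eta(\beta_i)+v^T\mathbf Wv .$$
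The right side has expectation at most $(8\pi^2+1)k\le80k$. Cauchy–Schwarz now yields $\mathbb E(\hat\beta-\beta_0)^2\ge(k/64)/(80k)=1/5120$. ∎

## B Proof of Lemma 5

Take the arms $(1,\sigma)$ for $\sigma\in\{\pm1\}^k$, padded with zeros, and let $G=0$. The means are linear in the arm, and they are at most $5\lambda k=5ck^2/n\le M$.

Let $F$ be the run of the algorithm when each reward is increased by an independent Poisson count of mean
$$g(\sigma)=\lambda\max\{\langle\sigma,\tau\rangle-k/2,\ 0\}.$$
Property (B1) holds by Bayes' rule. Since $\psi(\sigma)\ge k-\langle\sigma,\tau\rangle$, the modified means lie in $[\lambda k/2,5\lambda k]$. With $\underline\mu_j=\lambda k/2$, the expectation in (B2) is at most $20n\lambda/k=20c$. Changing one coordinate of $\tau$ changes a modified mean by at most $6\lambda$, so (2) gives $I(\tau;F)\le72ck$. Hence $F$ is blind for small $c$.

The modified and true runs coincide if all the added counts are zero. Let $\Gamma=\sum_jg(\sigma_j)$. Under $\mathbb P^\otimes$, its expectation is at most $n(\lambda k/2)e^{-k/8}=\frac c2k^2e^{-k/8}$. Markov's inequality and (1), with $s=k/16$, give
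$$\mathbb P\{\Gamma>\sqrt c\}\le1152c+8\sqrt c\,ke^{-k/16}=O(\sqrt c).$$
The partial sum $\sum_{i\le j}g(\sigma_i)$ is fixed before the $j$th count is drawn. So the added counts at pulls whose partial sum is at most $\sqrt c$ have total expectation at most $\sqrt c$. The two runs therefore differ with probability $O(\sqrt c)$, which is at most $\gamma$ for small $c$. ∎

## C Proof of Lemma 6

In this appendix, the constants in $O(\cdot)$ do not depend on $c$.

### C.1 The Instance

For $1\le b\le B+1$, put
$$\lambda_b=\frac{ck}n\,4^{b-B-1}Q^{2^{B+1-b}},\qquad R_b=\tfrac14Q^{2^{B-b}},\qquad\alpha_b=2^{b-B}.\tag{5}$$
Then $\lambda_{B+1}=\lambda$, and for $b\le B$,
$$\frac{\lambda_b}{\lambda_{b+1}}=R_b=4R_{b+1}^2,\qquad\frac{\lambda_{b+1}^2}{\lambda_b}=\frac{4c\,\alpha_b^2\,k}{n}.\tag{6}$$
For $b\le B$, let $q_b=\lfloor R_{b+1}/8\rfloor$. Since $4R_{b+1}\ge\sqrt Q\ge2^{12}$, we have $q_b\ge128$ and $q_b^2\ge4R_{b+1}$. Therefore
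$$\lambda_b/\lambda\le(4R_{b+1})^4\le q_b^8.\tag{7}$$

Let $\mathcal G_b=\{0,1/q_b,\dots,1-1/q_b\}^k$. An arm is a tuple $(z_1,\dots,z_B,\sigma)$ with $z_b\in\mathcal G_b$ and $\sigma\in\{\pm1\}^k$. Draw each $t_b$ uniformly from $\mathcal G_b$, independently of everything else, and let $x^\circ=(t,\tau)$.

Write $a\prec b$ if $a<b\le B$ and $a,b$ have the same parity. Define $u_1=u_2=1$, $u_{b+2}=u_b/R_{b+1}$ and $v_b=\lambda_b/u_b$. Then $v_{b+2}=v_b/R_b$. Set
$$\Lambda=\sum_{b=1}^B\lambda_b\|z_b-t_b\|^2,\qquad G=\Lambda+2\sum_{a\prec b}\big\langle z_a-t_a,\ v_au_bz_b-u_av_bt_b\big\rangle .$$
The correction term serves to reduce the dimension. The terms of $G$ that involve both $z$ and $t$ add up to
$$-2\Big\langle\sum_{b\text{ odd}}u_bz_b,\sum_{b\text{ odd}}v_bt_b\Big\rangle-2\Big\langle\sum_{b\text{ even}}u_bz_b,\sum_{b\text{ even}}v_bt_b\Big\rangle .$$
Let $\phi(z)$ collect the terms that involve only $z$. Then $\mu=G+\lambda\psi(\sigma)$ is a linear function of the feature vector
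$$\Big(\sum_{b\text{ odd}}u_bz_b,\ \sum_{b\text{ even}}u_bz_b,\ \sigma,\ \phi(z),\ 1\Big)\in\mathbb R^{3k+2}.$$

For fixed $a$, both $\sum_{b\succ a}v_au_b$ and $\sum_{b\succ a}u_av_b$ are at most $2\lambda_a/R_{a+1}\le\lambda_a/(4q_a)$. Grid coordinates lie in $[0,1]$, so
$$\Big\|\sum_{b\succ a}(v_au_bz_b-u_av_bt_b)\Big\|_\infty\le\frac{\lambda_a}{4q_a}.\tag{8}$$
On the grid we have $\|z_a-t_a\|_1\le q_a\|z_a-t_a\|^2$. Hence
$$\Lambda/2\le G\le3\Lambda/2.\tag{9}$$
In particular, $x^\circ$ is the unique minimizer of $\mu$. As $x^\circ$ can be any tuple, distinct tuples have distinct feature vectors. Finally, $\mu\le8k\lambda_1\le2ck^2S/n\le M$.

### C.2 Supporting Lemmas

The first lemma says that an arm has mean at least of order $k\lambda_b$, unless it comes unusually close to $t_b$. Put
$$\underline\mu=\Lambda/2+\lambda\sqrt k,\qquad\rho_b=\max\Big\{\frac{\|z_b-t_b\|}{\sqrt k},\frac1{q_b}\Big\},\qquad\omega_b=k\rho_b^{-8}\,\mathbf 1\{\rho_b\le1/64\}.$$
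Note that $\omega_b$ depends only on $z_b$ and $t_b$.

**Lemma 8.** *For every arm, every value of the parameters and every $b\le B$, we have $\underline\mu\le\mu$ and*
$$\frac1\mu\le\frac{\mu}{\underline\mu^2}=O\Big(\frac{1+\omega_b}{k\lambda_b}\Big).$$
*For fixed $z_b$ and uniform $t_b$, we have $\mathbb E\,\omega_b=O(e^{-k})$.*

*Proof.* By (9), $\underline\mu\le\mu\le3\underline\mu+4k\lambda$.

Suppose $\rho_b>1/64$. Then $\underline\mu\ge k\lambda_b/8192\ge k\lambda$, because $\lambda_b/\lambda\ge2^{22}$. So $\mu/\underline\mu^2\le7/\underline\mu=O(1/(k\lambda_b))$.

Suppose $\rho_b\le1/64$. Then $\underline\mu\ge\sqrt k\lambda_b\rho_b^8/2$. This follows from the term $\Lambda/2$ if $\rho_b>1/q_b$, and from (7) if $\rho_b=1/q_b$. Since $\mu\le7\sqrt k\,\underline\mu$, we get $\mu/\underline\mu^2\le14\omega_b/(k\lambda_b)$.

For the last claim, let $y\ge1/q_b$. Comparison with a Gaussian integral gives $\mathbb E\,e^{-(z_{b,i}-t_{b,i})^2/y^2}\le1/q_b+\sqrt\pi\,y$. Markov's inequality then gives
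$$\mathbb P\{\rho_b\le y\}\le e^k\big((1+\sqrt\pi)y\big)^k\le(8y)^k.$$
For $y<1/q_b$ the probability is zero. As $k\ge16$, summing over dyadic ranges yields
$$\mathbb E\,\omega_b\le k\sum_{l\ge6}2^{8(l+1)}(8\cdot2^{-l})^k=O(k8^{-k})=O(e^{-k}).\qquad∎$$

The second lemma controls the information that leaks because different scales share coordinates. Write $t_{B+1}=\tau$.

**Lemma 9.** *Fix an arm and $b\le B+1$. For each $i$, let $\mu^{(i)}$ be the arm's mean after the $i$th coordinate of $t_b$ is changed to any admissible value. Then*
$$\sum_{i=1}^k\frac{(\mu-\mu^{(i)})^2}{\mu^{(i)}}\le32\lambda_b^2\sum_{i=1}^k\frac1{\mu^{(i)}}+O\Big(\frac{c\,\alpha_b^2k}n\Big).$$

*Proof.* By (8) and the definition of $\psi$, we have $|\mu-\mu^{(i)}|\le4\lambda_b+e_i$, where
$$e_i=2\sum_{a\prec b}u_av_b|z_{a,i}-t_{a,i}|.$$
This sum is empty unless $3\le b\le B$. In that case, put $\Lambda'=\sum_{a<b}\lambda_a\|z_a-t_a\|^2$. By (9), $\mu^{(i)}\ge\Lambda'/2$ for every $i$. Cauchy–Schwarz gives $\sum_ie_i^2\le4\Lambda'\sum_{a\prec b}u_a^2v_b^2/\lambda_a$.

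When $a$ increases by two, $u_a^2/\lambda_a$ grows by the factor $R_a/R_{a+1}\ge2$. Also $u_{b-2}v_b=\lambda_{b-1}$. Using (6), we obtain
$$\sum_i\frac{e_i^2}{\mu^{(i)}}\le\frac{16\lambda_{b-1}^2}{\lambda_{b-2}}=O\Big(\frac{c\,\alpha_b^2k}n\Big).$$
The claim follows from $(4\lambda_b+e_i)^2\le32\lambda_b^2+2e_i^2$. ∎

### C.3 The Blind Transcript

We build $F$ in $B$ stages. In stage $b$, record the arms of batch $b$, and then record $t_b$. If
$$\sum_{\text{pulls in batch }b}\omega_b>\frac n{\sqrt c\,\alpha_b},$$
then *stop*, and record no more rewards. Otherwise, record the rewards of the batch. Let $F_b$ be the record after stage $b$, and let $F=(F_B,t_1,\dots,t_B)$. Only pulls with recorded rewards count as pulls of $F$.

The stopping rule depends only on recorded data. So (B1) holds with $g_j$ equal to the value of $G$ at the $j$th arm, and $(F,\tau)$ determines $x^\circ$.

Fix $2\le b\le B+1$. The products $\alpha_a\lambda_a$ decrease by a factor of at least two at each step. By the stopping rule and (6),
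$$\lambda_b^2\sum_{a<b}\ \sum_{\substack{\text{recorded pulls}\\\text{of batch }a}}\frac{1+\omega_a}{k\lambda_a}\le\lambda_b^2\sum_{a<b}\frac{2n}{\sqrt c\,\alpha_ak\lambda_a}=O(\sqrt c\,\alpha_b).\tag{10}$$

Given the parameters and the past, $Y_j$ has mean $\mu_j$. Thus Lemma 8 and (10), with $b=B+1$, give
$$\mathbb E\sum_j\frac{\lambda^2Y_j}{\underline\mu_j^2}=\mathbb E\sum_j\frac{\lambda^2\mu_j}{\underline\mu_j^2}=O(\sqrt c).$$
The numbers $\underline\mu_j$ are determined by $F$, so (B2) holds for small $c$.

Next, $t_b$ affects $F_{b-1}$ only through the Poisson means. For a pull in a batch $a<b$, changing $t_b$ leaves $\omega_a$ unchanged. Lemma 8 therefore bounds each $1/\mu^{(i)}$ by $O((1+\omega_a)/(k\lambda_a))$. Combining (2), Lemma 9 and (10), we get
$$I(t_b;F_{b-1})=O(\sqrt c\,\alpha_bk).\tag{11}$$
This bound is trivial for $b=1$. For $b=B+1$, the same argument applies to $F$ in place of $F_B$, which proves (B3).

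It remains to bound the probability of stopping. The event of stopping in stage $b$ is determined by $t_b$ and $F_{b-1}$. Under the product of their laws, Lemma 8 and Markov's inequality bound its probability by $O(\sqrt c\,\alpha_be^{-k})$. By (11) and (1) with $s=k$, its true probability is $O(\sqrt c\,\alpha_b)$. Since $\sum_{b\le B}\alpha_b\le2$, the total probability of stopping is $O(\sqrt c)$, which is at most $\gamma$ for small $c$. If no stop occurs, $F$ contains the whole run. ∎

## D Proof of the Lower Bound in Theorem 2

Put $Q=\frac14\min\{(nM)^{2^{-B}},N^{1/(2^B-1)}\}$, and let $c$ be a small absolute constant.

If $Q<8$, use one Poisson arm of mean $c/n$ or $4c/n$. In both cases all rewards vanish with probability at least $1-4c$. So in one of the two cases, the loss is $\Omega(1/n)$ with probability at least $1/4$.

Now let $Q\ge8$. Define $\lambda_b$, $R_b$ and $\alpha_b$ by (5) with $k=1$, so that $R_b\ge2$ for $b\le B$. Let $q_b=\lceil(2R_b)^{1/3}\rceil$. The arms are tuples $z=(z_1,\dots,z_B)$ with $z_b\in\{0,1/q_b,\dots,1-1/q_b\}^3$. Their number is at most
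$$\prod_{b=1}^B16R_b=4^BQ^{2^B-1}\le N.$$
Draw an arm $t$ and a number $\beta\in\{1,4\}$ uniformly and independently. Use Poisson rewards with means
$$\mu(z)=\beta\lambda_{B+1}+\sum_{b=1}^B\lambda_b\|z_b-t_b\|^2\le8\lambda_1\le M.$$
These means are linear in $(z,\sum_b\lambda_b\|z_b\|^2,1)\in\mathbb R^{3B+2}$.

We compare the true experiment with a reference experiment in which batch $b$ has means $\mu^{[b]}(z)=\sum_{a\le b}\lambda_a\|z_a-t_a\|^2$. Note that $0\le\mu-\mu^{[b]}\le8\lambda_{b+1}$. In the reference experiment, the arms of batch $b$ are independent of $t_b,\dots,t_B$ and $\beta$.

There are at most $26l^2$ points of $\mathbb Z^3$ with sup-norm $l\ge1$. Hence, for fixed $z$,
$$\mathbb E\big[\mathbf 1\{t_a\ne z_a\}\,\|z_a-t_a\|^{-2}\big]\le26.$$
Split according to the first $a\ge b$ with $t_a\ne z_a$, taking $a=B+1$ if there is none. Since $q_i^3\ge2\lambda_i/\lambda_{i+1}$,
$$\mathbb E\frac1{\mu(z)}\le\sum_{a=b}^{B+1}\frac{26}{\lambda_a}\prod_{b\le i<a}q_i^{-3}\le\frac{52}{\lambda_b}.$$
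By the chain rule and (6), the joint laws of the parameters and the run satisfy
$$\mathrm{KL}(\text{reference}\,\|\,\text{true})\le\sum_{b=1}^Bn\cdot64\lambda_{b+1}^2\cdot\frac{52}{\lambda_b}=O(c).$$
For small $c$, Pinsker's inequality bounds their total variation distance by $1/4$.

In the reference experiment, $\beta$ is independent of the pair consisting of $t$ and the run. So in the true experiment, every guess of $\beta$ from this pair is wrong with probability at least $1/4$. Guess the value of $\beta$ for which $\sqrt{\beta\lambda_{B+1}}$ is closer to $\sqrt{\hat\mu(t)}$. A wrong guess implies $h(t)\ge\lambda_{B+1}/4=cQ/(4n)$. By averaging, this occurs with probability at least $1/4$ for some fixed $(t,\beta)$. ∎
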